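# A sharp threshold between magic and noise for the Rademacher complexity of quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magic and noise pull the statistical complexity of a quantum circuit in opposite directions. Suppose that every gate has magic at most $\mu$, measured by the $(1,\infty)$ group norm, and is followed by depolarizing noise of rate $1-\lambda$. It is known that $\lambda\mu\le1$ keeps the Rademacher complexity on $m$ samples of $n$ qubits at $O(\sqrt{n/m})$, whatever the size of the circuit. We prove a converse, allowing as gates all channels of magic at most $\mu$, of any size. If each gate is depolarized as a whole and $\lambda\mu>1$, then noisy circuits of depth $O(\log n)$ reproduce every bounded observable up to a constant factor. The number of points that can be shattered with constant margin therefore jumps from $O(n)$ to at least $2^n$ exactly at $\lambda\mu=1$. For independent noise on each qubit, we find a threshold at $\mu=\Theta(\lambda^{-2})$, which agrees with $1/\lambda$ to first order in the noise rate. If the noise rate is below a universal constant, a finite gate set supports universal quantum computation everywhere above these thresholds.

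## I. Introduction

A quantum learning model must be rich enough to fit its data and restricted enough to generalize. The Rademacher complexity [1] measures this balance. On imperfect hardware it depends both on the resources that the gates supply and on the noise that removes them, and one would like to know which of the two prevails in a large circuit.

Several works bound the statistical complexity of quantum models from above. In [2], Caro et al. obtain a generalization error of $O(\sqrt{T\log T/m})$ for $T$ trainable gates. In [3], Rodriguez-Grasa et al. derive PAC-Bayesian bounds for models built from channels. In [4], Ngo et al. show how noise lowers the prefactor of such a bound for Born machines.

In [5,6], Bu, Koh, Li, Luo, and Zhang bound the Rademacher complexity by a product of the gates' magic, measured by a group norm. Depolarizing noise reduces each factor from $\mu$ to $\max\{1,\lambda\mu\}$. Their bound is thus independent of circuit size when $\lambda\mu\le1$, and grows exponentially otherwise. The same condition appears in [7], where Rall, Liang, Cook, and Kretschmer show that it permits efficient classical estimation of expectation values. The lower bound of [6], on the other hand, decays exponentially with the number of noisy locations. Does anything actually change at $\lambda\mu=1$?

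Known thresholds do not decide this. Tight values are known for certain noisy gates when stabilizer operations and classical control are perfect [8,9], but classical control itself has group norm above one. Upper bounds such as [10], which allow no classical control, have no matching constructions. Majority voting also stops short. The AND gate has $\mu=2$, and voting with perfect XOR gates works for $\lambda>2/3$ [11]. Formulas of noisy AND and XOR gates cannot do better [12], whereas the group norm points to $\lambda=1/2$.

In this paper, we show that $\lambda\mu=1$ is an exact threshold when each gate is depolarized as a whole. Above it, the Rademacher complexity on every sample is within a constant factor of that of all noiseless circuits, with no limit on their magic. For qubit-wise noise, we locate the threshold to first order for weak noise, and within a factor of eight in general. For sufficiently weak noise, we also obtain universal quantum computation from a finite gate set.

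As in [5,6], our gates are general channels constrained only by their group norm, and the proofs use this freedom. The main step uses many noisy gates, each barely above threshold, to lower the Pauli norm of an observable while almost preserving its expectation value. The way we iterate this step is modeled on bootstrapping in homomorphic encryption [13].

## II. Methods

We use the setting of [6]. A sample $x$ is encoded in an $n$-qubit state $\rho(x)$. A circuit $C$ is an acyclic network of channels, called gates, and may use any number of fresh ancillas. Measuring $Z$ on one output qubit defines $f_C(x)=\mathrm{Tr}[\rho(x)\,C^\dagger(Z)]$. For $S=\{x_1,\dots,x_m\}$ and independent uniform signs $\xi_i$,
$$
R_S(\mathcal F\circ\mathcal C)=\mathbb E_\xi\sup_{C\in\mathcal C}\frac1m\Big|\sum_i\xi_if_C(x_i)\Big| .
$$
Let $R_S^{\rm all}$ denote this quantity for the class of all noiseless circuits. It equals $1$ when the states $\rho(x_i)$ are orthogonal.

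For an operator $A=\sum_Pa_PP$ expanded in Pauli strings, let $\|A\|_{\rm P}=\sum_P|a_P|$. This norm is submultiplicative. By Cauchy–Schwarz, $\|A\|_{\rm P}\le2^n\|A\|$ on $n$ qubits, where $\|\cdot\|$ is the operator norm, and $\|A\|_{\rm P}\le2^{n/2}\|A\|$ if $A$ is diagonal. The *magic* of a gate $\Phi$ is
$$
\mu(\Phi)=\max_P\|\Phi^\dagger(P)\|_{\rm P}\ge1 .
$$
This is the group norm $\|M^\Phi\|_{1,\infty}$ of [5,6] once the input and output are padded to equal size.

Classical bits take values $\pm1$, and functions of bits are identified with diagonal operators. To *measure* a Hermitian $A$ with $\|A\|\le1$ means to apply the two-outcome measurement $(I\pm A)/2$. A gate that measures $A$ and writes the outcome on any number of wires has magic $\max\{1,\|A\|_{\rm P}\}$.

Fix $0<\lambda<1$. Noise follows every gate, in one of two ways.

- In the **gate model**, the gate fails with probability $1-\lambda$, and its whole output is then replaced by the maximally mixed state.
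- In the **local model**, each output qubit independently undergoes $D(\rho)=\lambda\rho+(1-\lambda)I/2$. This is the model of [6], with $\lambda=1-4\epsilon$.

The models agree on gates with one output qubit. In either model, $\mathcal C_{\mu,\lambda}$ denotes the class of noisy circuits whose gates have magic at most $\mu$ before the noise.

**Definition 1 (complete class).** A class $\mathcal C$ is *complete* if there is a constant $c>0$ with the following property. For every $n$ and every Hermitian $A$ on $n$ qubits with $\|A\|\le1$, some $C\in\mathcal C$ satisfies $C^\dagger(Z)=cA$.

A complete class shatters $2^n$ basis states with margin $c$. On every sample it satisfies
$$
c\,R_S^{\rm all}\le R_S(\mathcal F\circ\mathcal C)\le R_S^{\rm all}. \tag{1}
$$

**Definition 2 (gadget).** A *gadget* is a noisy circuit together with a Pauli observable on its output. Let $\sum_Qc_QQ$ be this observable pulled back through the circuit and, in the local model, also through $D$ on each input qubit. The *gain* of the gadget is $\nu=\sum_{Q\ne I}|c_Q|$.

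For example, consider the inner product function on $2r$ bits,
$$
g_r(z)=\prod_{j=1}^r\tfrac12\,(1+z_{2j-1}+z_{2j}-z_{2j-1}z_{2j})\in\{\pm1\}.
$$
All its $4^r$ Fourier coefficients have modulus $2^{-r}$, so $\|g_r\|_{\rm P}=2^r$. For $2^t\ge\mu$, take the gate that measures
$$
\mu\,2^{-t}\,Z\otimes g_t \tag{2}
$$
and writes the outcome on several wires. It has magic $\mu$. In the gate model it is a gadget of gain $\lambda\mu$, whichever output wire is read.

## III. Results

### A. Upper bound

We first record the bound of [6] in the form that we need.

**Proposition 3 ([6]).** *In either model, if $\lambda\mu\le1$, then $R_S(\mathcal F\circ\mathcal C_{\mu,\lambda})\le\sqrt{5n/m}$.*

*Proof.* The noise multiplies each nonidentity Pauli string by at most $\lambda$. Every noisy gate therefore has magic $1$, and $\|C^\dagger(Z)\|_{\rm P}\le1$. Thus $f_C$ lies in the convex hull of the $2\cdot4^n$ functions $\pm\mathrm{Tr}[\rho(x)P]$. Massart's finite class lemma gives the bound $\sqrt{2\ln(2\cdot4^n)/m}$. ∎

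### B. Lower bound

Our main result is the converse.

**Theorem 4.** *In the gate model, with gates of unrestricted size, $\mathcal C_{\mu,\lambda}$ is complete whenever $\lambda\mu>1$. In particular, Eq. (1) holds with a constant $c>0$ depending only on $\lambda$ and $\mu$. For each $n$, one fixed circuit structure of depth $O(\log n)$ suffices.*

In the language of [6], the free robustness of an ideal measurement with respect to $\mathcal C_{\mu,\lambda}$ is then bounded independently of its size. Indeed, the measurement of $A$ equals $(1+\gamma)C_A-\gamma C_{-A}$, where $C_{\pm A}$ are the circuits constructed below and $1+2\gamma=1/c$.

**Theorem 5.** *In the local model, with gates of unrestricted size, there is a threshold $\mu_c(\lambda)$ with the following properties.*

1. *If $\mu>\mu_c$, then $\mathcal C_{\mu,\lambda}$ is complete. Even if $D$ also acts on every input qubit, the class shatters $2^{\Omega(n)}$ points with constant margin.*
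2. *If $\mu<\mu_c$, then the class is not complete. If $D$ also acts on every input qubit, then $R_S\le2\sqrt{5n/m}$.*
3. *The threshold satisfies*
$$
\max\Big\{\frac1\lambda,\frac1{8\lambda^2}\Big\}\le\mu_c\le\frac1{\lambda^2},
\qquad \mu_c=1+4\epsilon+O(\epsilon^{3/2})\quad(\epsilon\to0).
$$

So, in the noise model of [6], the criterion $\lambda\mu\le1$ is exact to first order for weak noise, while the true threshold is quadratically larger for strong noise. We prove Theorem 5 in Appendix C. Both theorems rest on the following compression step.

**Proposition 6.** *Suppose that a gadget of gain $\nu>1$ is available; in the gate model, take that of Eq. (2). Then there are an integer $L\ge2$ and numbers $\kappa_N\in(0,1]$ with $\sum_N(1-\kappa_N)<\infty$ such that the following holds.*

*Let $N\ge1$, and let $A$ be Hermitian with $\|A\|\le1$ and $\|A\|_{\rm P}\le2^{LN}$. There are a noisy circuit $\Lambda$ and a Hermitian $A'$ with*
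$$
\|A'\|\le1,\qquad\|A'\|_{\rm P}\le2^{(L-1)N},\qquad\Lambda^\dagger(A')=\kappa_NA. \tag{3}
$$
*The circuit consists of a layer of gates of magic $1$ followed by a layer of gadgets. Only the first layer depends on $A$.*

*In the gate model, $\Lambda$ has $N$ input registers and $N$ output registers. There $A'$ may be placed on any output register, and $A$ in Eq. (3) stands for a convex combination of its copies on the input registers. A variant with one input register has a factor of at least $3\lambda/4$ in place of $\kappa_N$.*

The proof is in Appendices A and B, and the idea is as follows. A gate of magic $1$ can measure $A$, provided that it masks the outcome with a product of many inner product functions. Removing the mask directly costs as much Pauli norm as the mask saved. The gadgets supply very noisy values of the factors of the mask. The decoder removes the mask exactly and also multiplies by a test that the gadgets have their expected bias. The test almost always accepts, yet multiplying by it lowers the Pauli norm, because its Fourier expansion replaces expensive factors by gadget outputs.

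*Proof of Theorem 4.* We show, in both models, that the hypothesis of Proposition 6 implies completeness. Let $\|A\|\le1$ on $n$ qubits, so that $\|A\|_{\rm P}\le2^n$. Define
$$
N_0=n+2L,\qquad N_{t+1}=\lceil(1-1/L)N_t\rceil .
$$
While $N_t\ge2L$, we have $N_{t+1}\le(1-\frac1{2L})N_t$. The first index $K$ with $N_K<2L$ is therefore $O(\log n)$.

Starting from $A_0=A$, apply Proposition 6 with $N=N_0,\dots,N_{K-1}$ in turn. This gives observables $A_t$ with $\|A_t\|\le1$ and $\|A_t\|_{\rm P}\le2^{LN_t}$. In the gate model, the first stage is the one-input variant, and each stage supplies enough registers for the next.

Finish with a gate that measures $2^{-2L^2}A_K$, which has magic $1$. The resulting circuit satisfies $C^\dagger(Z)=c_nA$, with $c_n$ independent of $A$. Since the $N_t$ are distinct,
$$
c_n\ge c:=\tfrac34\,\lambda^2\,2^{-2L^2}\prod_{N\ge1}\kappa_N>0 .
$$
Applying the construction to $(c/c_n)A$ gives exactly $cA$. ∎

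The bound of [6] also allows the noise rate to vary from gate to gate. If the gates of magic $1$ are noiseless, we obtain an exact criterion for any additional channel, with any kind of noise included in it.

**Corollary 7.** *Let $\Psi$ be a channel on finitely many qubits. The circuits built from $\Psi$ and arbitrary noiseless gates of magic $1$ form a complete class if $\mu(\Psi)>1$. Otherwise they satisfy $R_S\le\sqrt{5n/m}$.*

*Proof.* The second claim follows as in Proposition 3. For the first, let $P$ attain $\mu(\Psi)$. The channel $\Psi^{\otimes l}$ with observable $P^{\otimes l}$ has gain at least $\mu(\Psi)^l-1$, which exceeds $1$ for large $l$. The construction for the local model uses the gadget only through its coefficients $c_Q$, and it remains valid with $\lambda=1$ on all other gates. ∎

The gates used so far grow with $n$. For weak noise this can be avoided.

**Theorem 8.** *There is a universal constant $p_1>0$ with the following property. Let $1-\lambda\le p_1$, and assume $\lambda\mu>1$ in the gate model or $\mu>\mu_c(\lambda)$ in the local model. Then there are a finite set $\mathcal G$ of gates of magic at most $\mu$ and a constant $c'>0$ as follows. Every circuit $U$ of $T$ Hadamard and Toffoli gates with classical input can be compiled in polynomial time into a noisy circuit $C$ over $\mathcal G$ with*
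$$
|f_C(x)/c'-f_U(x)|\le1/5\quad\text{for all }x .
$$
*Here $C$ receives $\mathrm{polylog}(T)$ copies of each input bit.*

The proof is in Appendix D. It follows that estimating $f_C$ to a small constant additive error is BQP-hard. For $\lambda\mu\le1$ and gates of bounded size, the same task is classically easy [7]. In the gate model with weak noise, the statistical threshold is thus also the computational one. Applying the theorem to all Boolean functions on $l$ bits, with $T=2^{O(l)}$, also shows that circuits over $\mathcal G$ shatter $2^{n^{\Omega(1)}}$ points with constant margin.

We illustrate Corollary 7 with two examples.

***Example 1*** (T gate). The depolarized T gate has magic $\max\{1,\sqrt2\lambda\}$. Together with the noiseless gates of magic $1$, it generates a complete class exactly when $\lambda>1/\sqrt2$. This is the point where the efficient regime of [7] ends.

***Example 2*** (AND gate). An AND gate whose output is flipped with probability $(1-\lambda)/2$ has magic $\max\{1,2\lambda\}$. Together with the noiseless gates of magic $1$, it computes every Boolean function with constant advantage exactly when $\lambda>1/2$.

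The second example has a consequence for nonlocality, proved in Appendix E.

**Corollary 9.** *Suppose that two parties may use all macroscopically local boxes [14], together with copies of one no-signalling box that wins the CHSH game with probability above $\cos^2(\pi/8)\approx0.854$. Then they can compute every Boolean function of their joint input with one bit of communication and with an advantage independent of the function and its input length.*

Without the macroscopically local boxes, the argument of [11] requires a winning probability above approximately $0.908$. Corollary 9 does not close that gap.

## IV. Concluding remarks

We have shown that the competition between group-norm magic and depolarizing noise has a sharp outcome. In the gate model, a number of samples linear in $n$ suffices for uniform convergence when $\lambda\mu\le1$. When $\lambda\mu>1$, noise and bounded magic together cost only a constant factor in Rademacher complexity.

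The constant $c$ from our proof is very small near the threshold, and the gates in Theorem 8 are large. Our gates of magic $1$ are far from Clifford operations, and we make no claim for circuits restricted to unitary gates or to Clifford+T gates. The exact value of $\mu_c(\lambda)$ in the local model also remains open.

## Appendix A: A test function

For $\phi:\{\pm1\}^J\to\mathbb R$, let $\|\phi\|_a=\sum_{T\subseteq[J]}|\hat\phi(T)|a^{|T|}$. This norm is multiplicative for functions of disjoint sets of variables. Let $\mathbb E_b$ denote the expectation over independent bits of mean $b$.

**Lemma 10.** *Let $0<a<b\le1$. There is an integer $J_0$ such that, for every $N\ge1$, some $\phi:\{\pm1\}^{J_0N}\to[0,1]$ satisfies $\|\phi\|_a\le4^{-N}$ and $\mathbb E_b\phi\ge1-4^{-N}$.*

*Proof.* Put $\delta=1/100$. We start from the series-parallel polynomial familiar from [15],
$$
q(t)=1-(1-t^d)^M,\qquad d\text{ even},\quad M=\lceil6b^{-d}\rceil .
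$$
It maps $[-1,1]$ into $[0,1]$, and $q(b)\ge1-e^{-6}$. Its coefficients satisfy $\sum_j|q_j|a^j=(1+a^d)^M-1$. Since $Ma^d\le7(a/b)^d$, we can fix $d$ so that this sum is at most $\delta/2$. Then $h=\delta/2+(1-\delta)q$ maps $[-1,1]$ into $[\delta/2,1-\delta/2]$, and
$$
h(b)\ge1-\delta,\qquad\sum_j|h_j|a^j\le\delta .
$$

For $u\in\{\pm1\}^{J_0}$ with $J_0\ge\deg h$, let $e_j(u)$ be the average of all products of $j$ distinct coordinates. Put $\phi_0=\sum_jh_je_j$. Then $\|\phi_0\|_a\le\delta$ and $\mathbb E_b\phi_0=h(b)$. Comparing sampling with and without replacement gives $|e_j-e_1^j|\le j^2/J_0$. For large $J_0$, the function $\phi_0$ is therefore within $\delta/2$ of $h(e_1)$, and so takes values in $[0,1]$.

On $N$ disjoint blocks $u^1,\dots,u^N$, define
$$
\phi=\sum_{\substack{T\subseteq[N]\\|T|\ge N/2}}\ \prod_{l\in T}\phi_0(u^l)\prod_{l\notin T}\big(1-\phi_0(u^l)\big).
$$
This is a probability, so it lies in $[0,1]$. Moreover,
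$$
\|\phi\|_a\le2^N[\delta(1+\delta)]^{N/2}\le4^{-N},\qquad 1-\mathbb E_b\phi\le2^N\delta^{N/2}\le4^{-N}.\qquad∎
$$

## Appendix B: Proof of Proposition 6

Let the gadget have $k$ input qubits. Put $r=2k$, $a=2^{-r}$, $b=a\nu$, and $g=g_r$. For $s=\pm1$, define
$$
\tau_s=2^{-k}\Big(I+sa\sum_{Q\ne I}\mathrm{sgn}(c_Q)\,Q\Big).
$$
This is a state, since the sum has fewer than $1/a$ terms. On input $\tau_s$, the gadget's observable has mean $c_I+sb$. Both means lie in $[-1,1]$, so $a<b\le1$. Take $J_0$ and $\phi$ from Lemma 10, and put $J=J_0N$ and $L=rJ_0$. Then $a^J=2^{-LN}$.

**Encoding.** To encode a bit $\beta$, draw $z_1,\dots,z_J\in\{\pm1\}^{2r}$ and $\sigma_1,\dots,\sigma_J\in\{\pm1\}$ independently and uniformly. Output the classical record
$$
v=(y,z,\sigma),\qquad y=\beta\prod_ig(z_i),
$$
and the $J$ states $\tau_{\sigma_ig(z_i)}$. This encoding has the following property.

> **(H)** The expectation of every Pauli string is either independent of $\beta$, or equal to $\beta$ times a number of modulus at most $2^{-LN}$.

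To see this, note first that strings with $X$ or $Y$ on the record have expectation zero. Strings that do not involve $y$ do not depend on $\beta$. Any remaining string has the form $y\prod_i\chi_i(z_i,\sigma_i)\,Q_i$, with parities $\chi_i$ and Pauli strings $Q_i$. Its expectation is
$$
\beta\prod_i\mathbb E\Big[g(z_i)\,\chi_i(z_i,\sigma_i)\,\mathrm{Tr}\big(\tau_{\sigma_ig(z_i)}Q_i\big)\Big].
$$
If $Q_i=I$, the $i$-th factor is zero or a Fourier coefficient of $g$. If $Q_i\ne I$, the trace has modulus at most $a$. Each factor is thus at most $a$ in modulus, which proves (H).

Property (H) persists if the record is replaced by any list of constants and parities of its bits, because a product of parities is a parity.

A *sender* is a gate that measures $A$ and encodes the outcome $\beta$, with the record in such a form. By (H), it pulls every Pauli string back either to $tI$ with $|t|\le1$, or to $tA$ with $|t|\le2^{-LN}$. Its magic is therefore $1$.

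**Decoding an intact record.** Feed the $i$-th state into a copy of the gadget, and let $w_i$ be the value of its observable. Put $u_i=w_i\sigma_ig(z_i)$. Given $\beta$ and $z$, the $u_i$ are independent, with mean
$$
\mathbb E_{\sigma_i}\big[c_I\sigma_ig(z_i)+b\big]=b .
$$
Define
$$
F(v,w)=y\,\phi(u)\prod_ig(z_i)=y\sum_{T\subseteq[J]}\hat\phi(T)\prod_{i\in T}w_i\sigma_i\prod_{i\notin T}g(z_i).
$$
The two expressions agree because $g^2=1$. The first shows that $|F|\le1$ for all arguments, and that $\mathbb E[F\mid\beta]=\beta\,\mathbb E_b\phi$. The second gives
$$
\|F\|_{\rm P}\le\sum_T|\hat\phi(T)|\,a^{-(J-|T|)}=a^{-J}\|\phi\|_a\le2^{LN}4^{-N}. \tag{B1}
$$
The $w_i$ are Pauli observables on distinct registers, so $F$ defines a Hermitian operator obeying these bounds.

It remains to protect the record from the sender's own noise. By Eq. (B1), we can afford a factor $2^N$ in Pauli norm.

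**Local model.** The noise on the states $\tau_s$ is already included in Definition 2. For the record, we use the self-correction of the Hadamard code [16].

Let $v$ have $\ell$ bits, and let $N'\in\{N-1,N\}$ be odd. The sender outputs $2N'$ copies of the parity $\chi_\alpha(v)$ for every $\alpha\in\mathbb F_2^\ell$. Let $x_\alpha$ and $x'_\alpha$ be the majorities of the first and last $N'$ noisy copies. Each has Pauli norm at most $2^{N/2}$. Given $v$, they are independent of each other and of $w$, and have mean $\eta_N\chi_\alpha(v)$. Here $\eta_N>0$, and Hoeffding's inequality gives $\eta_N\ge1-2e^{-\lambda^2(N-1)/2}$.

For $v'\in\{\pm1\}^\ell$, put $\tilde x(v')=2^{-\ell}\sum_\alpha x_\alpha\chi_\alpha(v')$, and define $\tilde x'$ likewise. Set
$$
A'=\sum_{v'}F(v',w)\,\tilde x(v')\,\tilde x'(v').
$$
By Parseval's identity, $\sum_{v'}\tilde x(v')^2=\sum_{v'}\tilde x'(v')^2=1$. Cauchy–Schwarz then gives $\|A'\|\le1$.

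Passing from $F$ to $A'$ replaces each parity $\chi_\gamma(v)$ by $2^{-\ell}\sum_\alpha x_\alpha x'_{\alpha+\gamma}$, whose Pauli norm is at most $2^N$. Hence $\|A'\|_{\rm P}\le2^N\|F\|_{\rm P}\le2^{(L-1)N}$.

Finally, $\mathbb E[\tilde x(v')\mid v]=\eta_N\delta_{v,v'}$, so $\mathbb E[A'\mid v,w]=\eta_N^2F(v,w)$. This proves Eq. (3) with $\kappa_N=\eta_N^2\,\mathbb E_b\phi$, and $1-\kappa_N$ decays exponentially.

**Gate model.** Use $N$ senders, one on each input register, each with its own $J$ gadgets. Every sender outputs $N$ copies of its record, and each copy carries a flag in the state $|0^N\rangle$. Every gadget writes its outcome on $N$ wires. The $l$-th output register collects the $l$-th copy of each record, flag, and gadget outcome.

Fix an output register. On it, let $V_j$ project the flag of sender $j$ onto $|0^N\rangle$, and let $F_j$ be $F$ evaluated on the data of sender $j$. Set
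$$
A'=\sum_{j=1}^NF_jV_j\prod_{i<j}(I-V_i).
$$
The projectors in this sum are mutually orthogonal and commute with the $F_j$, so $\|A'\|\le1$. Since $\|V_j\|_{\rm P}=1$ and $\|I-V_j\|_{\rm P}\le2$, we again have $\|A'\|_{\rm P}\le2^N\|F\|_{\rm P}$.

Each sender shows a wrong flag with probability $\zeta=(1-\lambda)(1-2^{-N})$, independently of the inputs and of the other senders. If sender $j$ fails, its bit $y$ is uniform and independent of everything else, so the $j$-th term has mean zero. If it does not fail, its record and flag are intact. Writing $A^{(j)}$ for $A$ on input register $j$, we obtain
$$
\Lambda^\dagger(A')=\lambda\,\mathbb E_b\phi\,\sum_{j=1}^N\zeta^{j-1}A^{(j)} .
$$
Thus $\kappa_N=\lambda\,\mathbb E_b\phi\,(1-\zeta^N)/(1-\zeta)\in(0,1]$, and
$$
1-\kappa_N\le4^{-N}+(1-\lambda)^N+2^{-N}/\lambda .
$$
With a single sender, the factor is $\lambda\,\mathbb E_b\phi\ge3\lambda/4$. ∎

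## Appendix C: Proof of Theorem 5

Let $\mu_c$ be the infimum of those $\mu$ for which $\mathcal C_{\mu,\lambda}$ contains a gadget of gain above $1$. For a Hadamard matrix $H$ of order $K$, we will use the observable
$$
B_K=K^{-3/2}\sum_{i,j=1}^KH_{ij}Z_iZ_{K+j}.
$$
It has $\|B_K\|\le1$ and $\|B_K\|_{\rm P}=\sqrt K$, and all its terms have weight two.

**Part 1.** Completeness follows from the proof of Theorem 4. By Shannon's coding theorem, there are $2^{\Omega(n)}$ basis states that can each be decoded after $D^{\otimes n}$ with error at most $1/4$. Given signs for these states, let $A$ be the diagonal observable that returns the sign of the decoded state. The circuits realizing $cA$ shatter the states with margin $c/2$.

**Part 2.** Every gadget now has gain at most $1$. A complete class would contain gadgets of gain $c\lambda^2\sqrt K$ for arbitrarily large $K$, so the class is not complete. With input noise, every pulled-back observable has Pauli norm $|c_I|+\nu\le2$, and the proof of Proposition 3 applies.

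**The bound $\mu_c\le\lambda^{-2}$.** Let $\lambda^2\mu>1$ and $K\ge\mu^2$. The gate that measures $\mu B_K/\sqrt K$ has magic $\mu$. Form a complete tree of these gates, and let $\nu_h$ be its gain at height $h$, so that $\nu_0=\lambda$.

The subtrees act on disjoint qubits, and their pulled-back observables have no identity component. No terms can therefore cancel, and $\nu_{h+1}=\lambda\mu\,\nu_h^2$. Hence $\lambda\mu\,\nu_h=(\lambda^2\mu)^{2^h}\to\infty$.

**The lower bounds.** Proposition 3 and Part 1 give $\mu_c\ge1/\lambda$. For the other bound we may therefore assume $\lambda\le1/8$. Let $8\lambda^2\mu\le1$, put $\omega=2\lambda$, and define $\|A\|_\omega=\sum_P|a_P|\omega^{|P|}$, where $|P|$ is the weight of $P$.

Suppose that $A$ is Hermitian with $\|A\|\le1$ and $\|A\|_{\rm P}\le\mu$. Let $W_j$ be the sum of $|a_P|$ over strings of weight $j$. Evaluate $A$ on a product state whose Bloch components are all $\pm\omega$, with signs chosen so that the terms of weights zero and one add up. This gives $W_0+W_1\omega-\mu\omega^2\le1$. Hence
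$$
\|A\|_\omega\le W_0+W_1\omega+\mu\omega^2\le1+2\mu\omega^2\le2 .
$$

A noisy gate thus pulls $P\ne I$ back to an operator of weighted norm at most $2\lambda^{|P|}\le\omega^{|P|}$. Every noisy gate is therefore a contraction for $\|\cdot\|_\omega$, and $\|C^\dagger(Z)\|_\omega\le\omega$. Since $\|B_K\|_\omega=\omega^2\sqrt K$ is unbounded, the class is not complete. By Part 1, $\mu_c\ge1/(8\lambda^2)$.

**Weak noise.** Put $t=\ln(1/\lambda)$, $\theta=t+3t^{3/2}$, and $M=\lceil t^{-1/2}\rceil$. For small $t$, a rotation by $\theta$ about the $Z$ axis has magic $\cos\theta+\sin\theta\le1+\theta$. A chain of $M$ such rotations, with observable $X$, has gain
$$
\nu=\lambda^{M+1}(\cos M\theta+\sin M\theta).
$$
On $[0,\pi/2]$, the function $\ln(\cos x+\sin x)$ has second derivative at least $-2$, so it is at least $x-x^2$. Therefore
$$
\ln\nu\ge M(\theta-t)-t-(M\theta)^2\ge3t-t-(1+o(1))\,t>0
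$$
for small $t$. Thus $e^t\le\mu_c\le1+t+3t^{3/2}$. Since $t=4\epsilon+O(\epsilon^2)$, the expansion follows. ∎

## Appendix D: Proof of Theorem 8

We use the threshold theorem [17,18] in the following form. There are a constant $p_0>0$ and a finite set $\mathcal G_0$ of channels on at most three qubits, including the preparation of $|0\rangle$, such that $U$ can be compiled in polynomial time into a circuit over $\mathcal G_0$. This circuit uses no classical control and receives $\mathrm{polylog}(T)$ copies of each input bit. If each gate, including those of the final decoding, independently suffers an arbitrary fault with probability at most $p_0$, then the output bit is within $1/10$ of the ideal one in total variation.

Put $p_1=p_0/6$. We replace each gate of $\mathcal G_0$ by a gate of magic $1$. As in [19], the qubits carry a Pauli one-time pad whose keys travel in encoded form.

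**Sending a key bit.** Fix a large $N_0$, and define $N_t$ by the recursion in the proof of Theorem 4. Let $K$ be the first index with $N_K\le N_0/7$, and put $R=2^{LN_K}$.

To send $\beta$, a gate outputs the encoding of $\beta$ used by a single sender at stage $N_0$. That stage's gadgets follow, and then stages $N_1,\dots,N_{K-1}$. The receiving gate measures $A_K$, which has $\|A_K\|_{\rm P}\le R$.

The outcome has mean $\kappa\beta$, conditionally in the gate model on the sending gate not failing. The stages used have distinct parameters above $N_0/7$, so $\kappa\to1$ as $N_0\to\infty$. The key is thus flipped with a probability $(1-\kappa)/2$ that does not depend on $\beta$. Choose $N_0$ so that this probability is at most $p_0/12$ and so that
$$
8R^6\,2^{-LN_0}\le8\cdot2^{-LN_0/7}\le1. \tag{D1}
$$

**Padded gates.** For $G\in\mathcal G_0$, define a single gate $\tilde G$ that performs four steps.

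1. It decodes the two key bits of each incoming qubit and removes the pad. Inputs of the whole circuit carry no pad.
2. It applies $G$.
3. It applies a fresh uniform Pauli pad to each outgoing qubit.
4. It outputs an independent encoding of each new key bit.

Consider an output Pauli string whose part on the data qubits is $P$. If $P=I$, the string pulls back to a scalar of modulus at most $1$.

If $P\ne I$, the new pad multiplies $P$ by a nonempty product of key bits. By (H), averaging over the new keys then leaves a scalar of modulus at most $2^{-LN_0}$ in front of $P$. Next, $\|G^\dagger(P)\|_{\rm P}\le8$, since $G$ has at most three inputs. Removing the old pad multiplies each resulting Pauli string by at most six observables $A_K$. The total Pauli norm is at most $1$ by Eq. (D1). Hence $\mu(\tilde G)=1$.

**Noise.** A flipped key bit causes a Pauli error on an input of $G$, and different key bits flip independently. In the local model, the noise on a data qubit commutes with the pad. In the gate model, a failure leaves the data qubits maximally mixed, whichever keys are later decoded. The padded circuit therefore simulates the compiled circuit with independent faults of probability at most
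$$
3(1-\lambda)+6\cdot\frac{p_0}{12}\le p_0 .
$$

Finish with the gate that measures $Z\otimes A_K/R$ on the output qubit and its bit-flip key. This gate has magic $1$. The output mean is $c'=\lambda\kappa/R$ times that of the faulty compiled circuit, which is within $1/5$ of $f_U(x)$. Since $N_0$ is a constant, only finitely many different gates occur, and the overhead per gate is constant. ∎

## Appendix E: Proof of Corollary 9

Following [11], the parties hold each bit as the XOR of two shares. Using shared randomness, they can make the given box win with probability $(1+\delta)/2$ on every input, where $\delta>1/\sqrt2$. Two uses then compute the AND of two shared bits with $\lambda=\delta^2>1/2$.

Apply Corollary 7 to this noisy AND gate, with $A$ the Boolean function to be computed. All gates of the resulting circuit are classical, because the states $\tau_s$ are diagonal. It suffices to implement each classical gate $\Phi$ of magic $1$ on shared bits by a macroscopically local box. One party then sends its share of the output bit, which gives success probability $(1+c)/2$.

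Let $\Phi$ have $l$ output bits. For shares $x$ and $y$, use the box $p(\alpha,\beta|x,y)=2^{-l}\Phi(\alpha\oplus\beta\,|\,x\oplus y)$. For each nonconstant parity $\chi$ of the output,
$$
(\Phi^\dagger\chi)(x\oplus y)=\sum_\gamma c_\gamma\,\chi_\gamma(x)\chi_\gamma(y),\qquad\sum_\gamma|c_\gamma|\le1 .
$$
This is the inner product of a vector depending on $x$ and a vector depending on $y$, each of norm at most $1$. Pad them to unit vectors $U_{x,\chi}$ and $V_{y,\chi}$ with the same inner product. Use orthogonal spaces for different $\chi$, and one common unit vector $\psi$ for the constant parity. Set
$$
u_{x,\alpha}=2^{-l}\sum_\chi\chi(\alpha)U_{x,\chi},\qquad v_{y,\beta}=2^{-l}\sum_\chi\chi(\beta)V_{y,\chi}.
$$
For each fixed input, these vectors are pairwise orthogonal and sum to $\psi$. They also satisfy $\langle u_{x,\alpha},v_{y,\beta}\rangle=p(\alpha,\beta|x,y)$. The existence of such vectors defines the set $Q^1$, which is the set of macroscopically local boxes [14]. ∎
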